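**ON THE NECESSITY OF KHRUSTALEV'S CONDITIONS IN THE PRESENCE OF A LAVRENTIEV GAP**

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infimum of an integral functional over piecewise smooth curves in $\mathbb R^n$ with fixed ends, the integrand being continuous and uniformly superlinear in the velocity. We prove that it equals the supremum of the lower bounds given by Khrustalev's verification functions, which are smooth off a closed null set and may be discontinuous. This holds even when the Lavrentiev phenomenon occurs. The supremum is attained after a generic perturbation linear in the velocity, but not always. Exceptional sets of Hausdorff dimension less than $n+1$ do not suffice, even for smooth, strongly convex integrands.

Let $\Pi=[t_0,t_1]\times\mathbb R^n$, let $\Pi^\circ$ be its interior, and write $z=(t,y)$. An *arc* is a continuous, piecewise $C^1$ function $y(t)$ on a closed subinterval of $[t_0,t_1]$. Let $D$ be the set of arcs joining two given points $z_0=(t_0,y_0)$ and $z_1=(t_1,y_1)$, and put

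$$I(y)=\int_{t_0}^{t_1}L(t,y,\dot y)\,dt,\qquad m=\inf_D I. \tag{1}$$

The integrand is continuous on $\Pi\times\mathbb R^n$ and satisfies, with a continuous function $\theta$,

$$L(z,u)\ge\theta(|u|),\qquad \theta(r)/r\to\infty\quad(r\to\infty). \tag{2}$$

No convexity is assumed. This is the problem of Khrustalev $(^1)$ for the system $\dot y=u$ with fixed ends and no other constraints. General control systems are not treated here.

Krotov's method $(^2)$ bounds $m$ from below by means of an auxiliary function $\varphi(t,y)$. For smooth $\varphi$ the bound applies equally to all absolutely continuous curves. The infimum over those curves may be less than $m$; this is the Lavrentiev phenomenon $(^{3-5})$. In that case smooth functions cannot establish the value of (1). Remark 2 of $(^1)$, however, admits discontinuous functions, which are tested only along trajectories with *piecewise continuous* controls. Does this class always recover $m$? If so, is the freedom of an arbitrary closed exceptional set of measure zero really needed? We answer both questions affirmatively.

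On the necessity of conditions of Krotov's type see $(^{6-8})$. In particular, under compactness and convexity assumptions, Vinter's duality theorem $(^7)$ recovers the minimum over absolutely continuous trajectories. The larger value in a Lavrentiev gap was studied for invariant integrands by Heinricher and Mizel $(^9)$, and through relaxation and value functions by Buttazzo and Mizel $(^{10})$. Sufficient conditions with piecewise smooth or rectifiable exceptional sets appear in $(^{2,11,12})$. We know of no earlier general theorem that recovers $m$, in the presence of a gap, from a classical differential inequality off a closed null set.

## 1. The lower bound

**Definition 1.** A locally bounded function $\varphi:\Pi\to\mathbb R$ is a *Khrustalev function* if it is given together with a set $P$, closed in $\Pi^\circ$ and of measure zero, and a summable function $\mu(t)$, such that:

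1) $\varphi$ is of class $C^1$ on $\Pi^\circ\setminus P$, and there $\varphi_t+\varphi_y u-L(t,y,u)\le\mu(t)$ for all $u$;

2) each arc has a constant $K$ for which $\varphi(t'',y(t''))-\varphi(t',y(t'))\le K(t''-t')$ whenever $t'<t''$.

We put

$$l(\varphi)=\varphi(z_1)-\varphi(z_0)-\int_{t_0}^{t_1}\mu\,dt.$$

In $(^1)$ the end points are kept outside the exceptional set. We allow $\varphi$ to be singular there, which Example 1 shows to be unavoidable. Accordingly we replace the translation of the curve used in $(^1)$ by a variation that fixes its ends.

**Lemma 1.** *Let $\varphi$ be a Khrustalev function, and let $y$ be absolutely continuous on $[t',t'']$, with $L(t,y,\dot y)$ summable. Suppose that for each $t$ either $y$ is an arc near $t$, or $(t,y(t))\in\Pi^\circ\setminus P$. Then*

$$\varphi(t'',y(t''))-\varphi(t',y(t'))\le\int_{t'}^{t''}\bigl[L(t,y,\dot y)+\mu(t)\bigr]dt. \tag{3}$$

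*In particular, $l(\varphi)\le m$. Condition (2) is not needed here.*

*Proof.* First let $y$ be an arc, and put $y_\lambda=y+(t-t')(t''-t)\lambda$. Almost every section of $P$ at fixed $t$ is null. By Fubini's theorem, for almost every $\lambda\in\mathbb R^n$ the graph of $y_\lambda$ lies outside $P$ for almost all $t$. By 2), the increment of $\varphi(t,y_\lambda(t))$ is at most the integral of its derivative. Hence 1) gives (3) for these $y_\lambda$, and we let $\lambda\to0$.

In the general case (3) holds on every sufficiently short subinterval, by the case just treated or by the chain rule. We add these inequalities. ∎

## 2. Basic lemmas

Adding a constant $c$ to $L$ amounts to adding $ct$ to $\varphi$. When constructing $\varphi$ in Sections 2 and 3 we may therefore assume that $L\ge1+|u|$. For a continuous function $g:\Pi\to[0,1]$ write

$$L_g(z,u)=L(z,u)-g(z)(1+|u|)\ge0.$$

**Definition 2.** A function $v$ is *dominated* by a continuous integrand $L'$, written $v\prec L'$, if its increment along every arc lying in its domain is at most the integral of $L'$ along that arc.

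The term comes from weak KAM theory $(^{13})$. Domination is a local property, and it is preserved by finite-valued infima.

**Definition 3.** A set in $\Pi$ is *thin* if, for every Lipschitz function $y(t)$, the point $(t,y(t))$ lies outside it for almost all $t$.

Taking constant functions $y$, we see that a thin Borel set has measure zero. The next proof adapts an argument familiar for monotone functions of several variables $(^{14})$.

**Lemma 2.** *Let $v\prec L_g$ on $\Pi$, and let $E$ be the set of $z\in\Pi^\circ$ at which $v(z')-v(z)=O(|z'-z|)$ as $z'\to z$. Then $E$ is $\sigma$-compact and $\Pi\setminus E$ is thin.*

*Proof.* The set of $z$ such that $|v(z')-v(z)|\le k|z'-z|$ whenever $|z'-z|<1/k$ is closed. Taking the union over $k$ gives the first assertion.

Let $y(t)$ have Lipschitz constant $M$. Domination along straight segments gives $K\ge0$ such that

$$v(t'',y'')-v(t',y')\le K(t''-t')\quad\text{if }|y''-y'|\le(2M+1)(t''-t'),$$

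provided both points are within distance 1 of the graph. Thus $v(t,y(t))-Kt$ is nonincreasing and has a finite derivative almost everywhere.

Take an interior time $t$ where this derivative exists. Put $z=(t,y(t))$, let $|z'-z|=\rho$ be small, and let $z_\pm$ be the points of the graph at times $t\pm2\rho$. Then

$$v(z_+)-3K\rho\le v(z')\le v(z_-)+3K\rho.$$

Since $v(z_\pm)=v(z)+O(\rho)$, we have $z\in E$. ∎

The set $E$ is not known to have interior points. We shall alter $v$ so that it becomes Lipschitz on a whole neighborhood of each point of $E$ where $g>0$.

**Lemma 3.** *In the setting of Lemma 2, let $z\in E$ and $g(z)>0$. For all sufficiently small $r$, the open ball $U$ with center $z$ and radius $r$ lies in $\Pi^\circ\cap\{g>0\}$ and carries a Lipschitz function $\psi\prec L_{g/2}$ such that*

$$\psi\ge v-r\ \text{ on }U,\qquad \psi<v\ \text{ near }z,\qquad \psi(w)>v(w)\ \text{ if }|w-z|\ge3r/4.$$

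*Proof.* Take $z$ as the origin and let $v(0)=0$. Choose $M,\rho>0$ so that the ball $|w|\le\rho$ lies in $\Pi^\circ$ and $|v(w)|\le M|w|$ on it. On this ball put

$$\tilde v(w)=\sup_{|w'|\le\rho}\bigl[v(w')-2M|w-w'|\bigr].$$

This function is $2M$-Lipschitz, and $\tilde v(w)\ge v(w)\ge-M|w|$. The bracket is at most $M|w|-M|w-w'|$, so only points with $|w'|\le3|w|$ matter in the supremum.

Let $r<\rho/4$, $|w|<r$ and $u\in\mathbb R^n$, and let $\tau>0$ be small. Given a competitor $w'$ for the point $w+\tau(1,u)$, use $w'-\tau(1,u)$ as a competitor for $w$. Domination of $v$ yields

$$\tilde v(w+\tau(1,u))-\tilde v(w)\le\tau\max_{|w''|\le4r}L_g(w'',u). \tag{4}$$

Put $\eta=g(0)/8$ and

$$\psi(w)=\tilde v(w)+\eta\bigl(|w|^2/r-r/2\bigr).$$

The three inequalities of the lemma hold because $\tilde v\ge v$, $\tilde v(0)=0$, and $v$ is continuous at $0$.

The function $\psi$ is $(2M+1)$-Lipschitz on $U$. By (2) there is $N$, independent of $r$, such that $(2M+1)(1+|u|)\le L_{g/2}(w,u)$ for $|u|\ge N$. For $|u|\le N$ and small $r$, inequality (4) and uniform continuity bound the upper right derivative of $\psi$ in the direction $(1,u)$ by

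$$L_g(w,u)+\eta+2\eta(1+|u|).$$

This is at most $L_{g/2}(w,u)$ once $g\ge6\eta$ on $U$. The derivative is therefore at most $L_{g/2}(w,u)$ for every $u$. Integration along arcs gives $\psi\prec L_{g/2}$. ∎

**Lemma 4.** *In the setting of Lemma 2, let $v$ be bounded and let $\{g=0\}$ have measure zero. There is a bounded Khrustalev function $\varphi$, of class $C^\infty$ on $\Pi^\circ\setminus P$, with*

$$\mu=0,\qquad P\subset\{g=0\}\cup(\Pi\setminus E),\qquad l(\varphi)=v(z_1)-v(z_0).$$

*Proof.* Write $E\cap\{g>0\}$ as a union of compact sets $C_k$, and put $G_0=\varnothing$. Given the open set $G_{k-1}$, apply Lemma 3 with $r\le1/k$ at each point of $C_k\setminus G_{k-1}$. By compactness we obtain finitely many pairs $(U_i,\psi_i)$ and open sets $O_i\subset U_i$, covering $C_k\setminus G_{k-1}$, with $\psi_i<v$ on $O_i$. Let $G_k$ be the union of $G_{k-1}$ and these $O_i$. Put

$$G=\bigcup_kG_k,\qquad P=\Pi^\circ\setminus G.$$

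The set $P$ satisfies the stated inclusion and is null by Lemma 2. Also $g>0$ on $G$.

Let $v_i=\min(v,\psi_i)$ on $U_i$ and $v_i=v$ elsewhere. Since $v_i=v$ outside a compact part of $U_i$, we have $v_i\prec L_{g/2}$ on $\Pi$. Hence $v^*=\inf_i v_i$ satisfies

$$v^*\prec L_{g/2},\qquad v-1\le v^*\le v,\qquad v^*=v\ \text{ on }\partial\Pi.$$

The balls chosen after step $k$ have centers outside $G_k$, and their radii tend to zero. Thus each $z\in G$ has a neighborhood meeting only finitely many balls. Since $z$ belongs to some $O_j$, the function $v^*$ coincides near $z$ with the minimum of the finitely many $\psi_i$ for which $z\in U_i$. Consequently $v^*$ is locally Lipschitz on $G$. At its points of differentiability, $\nabla v^*\cdot(1,u)\le L_{g/2}(z,u)$ for all $u$.

We now smooth $v^*$ in the usual way (compare $(^{13})$). Let $\{\chi_j\}_{j\ge1}$ be a smooth, locally finite partition of unity on $G$ with compact supports. Choose mollifications $v^*_j$ of $v^*$ such that on $\operatorname{supp}\chi_j$

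$$\nabla v^*_j\cdot(1,u)\le L_{g/4}(z,u)\quad\text{for all }u,$$

$$(1+|\nabla\chi_j|)\,|v_j^*-v^*|\le2^{-j}\min\{g/4,\ \operatorname{dist}(z,\Pi\setminus G)\}.$$

The first requirement can be met for large $|u|$ by (2) and the local Lipschitz bound, and for the remaining $u$ by uniform continuity.

Put $\varphi=\sum\chi_jv_j^*$ on $G$ and $\varphi=v^*$ elsewhere. On $G$,

$$\nabla\varphi=\sum\chi_j\nabla v^*_j+\sum(v_j^*-v^*)\nabla\chi_j,$$

so $\nabla\varphi\cdot(1,u)\le L$. Moreover, $|\varphi-v^*|\le\min\{1,\operatorname{dist}(z,\Pi\setminus G)\}$.

It remains to check condition 2). Fix an arc, and let $K$ bound both $L$ and $1+|\dot y|$ along it. If its graph over $[t',t'']$ lies in $G$, the increment of $\varphi$ is at most $K(t''-t')$. Otherwise both ends of that part of the graph are within $K(t''-t')$ of $\Pi\setminus G$. Comparison with $v^*$ then bounds the increment by $3K(t''-t')$. ∎

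## 3. Necessary and sufficient conditions

**Theorem 1.** *Let $L$ be continuous and satisfy (2). Then*

$$m=\sup l(\varphi),$$

*where $\varphi$ ranges over all Khrustalev functions. It suffices to use bounded functions with $\mu=0$ and thin $P$ that are of class $C^\infty$ on $\Pi^\circ\setminus P$.*

*Proof.* Lemma 1 gives $\sup l\le m$. For $z\in\Pi$ let $V(z)$ be the smaller of $m$ and the infimum of $\int L$ over arcs from $z_0$ to $z$. Here $\inf\varnothing=\infty$ and $V(z_0)=0$. Then $0\le V\le m$ and $V(z_1)=m$, and concatenation of arcs shows that $V\prec L$.

For $0<\varepsilon<1$ we have $(1-\varepsilon)L\le L_g$ with $g\equiv\varepsilon$. Lemma 4, applied to $v=(1-\varepsilon)V$, gives a function with $l(\varphi)=(1-\varepsilon)m$. Its set $P$ is thin by Lemma 2. ∎

**Remark 1.** Thus $\{y_s\}\subset D$ is minimizing if and only if $I(y_s)-l(\varphi_s)\to0$ for some Khrustalev functions $\varphi_s$.

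The condition in $(^1)$ uses a single function for the whole sequence. To treat it, let $\Gamma$ be the set of $z\in\Pi$ for which some minimizing sequence satisfies $\operatorname{dist}(z,\operatorname{graph}y_s)\to0$. A diagonal argument shows that $\Gamma$ is closed. It plays the part of the Aubry set in $(^{13})$. The idea of obtaining generic uniqueness by perturbing the integrand follows Mañé $(^{15})$.

**Theorem 2.** *Let $L$ be continuous and satisfy (2).*

*a) If $\Gamma$ has measure zero, there is a Khrustalev function with $l(\varphi)=m$.*

*b) For all $a$ in a dense $G_\delta$ subset of $C([t_0,t_1];\mathbb R^n)$, the problem with integrand $L+a(t)\cdot u$ satisfies the hypothesis of a).*

*Proof.* a) Take closed balls $\Delta_j$, $j\ge1$, disjoint from $\Gamma$, whose interiors cover $\Pi\setminus\Gamma$. By compactness there is $\delta_j>0$ such that $I(y)\ge m+\delta_j$ for every $y\in D$ whose graph meets $\Delta_j$. Choose a continuous function $g_j$, positive exactly in the interior of $\Delta_j$, with $0\le g_j\le\delta_j/(m+\delta_j)$.

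Since $L\ge1+|u|$, we have $\int L_{g_j}\ge m$ on all of $D$. The same holds for $g=\sum2^{-j}g_j$, and $\{g=0\}=\Gamma$. Define $v$ as $V$ was defined above, with $L_g$ in place of $L$ and the same $m$. Then $v\prec L_g$, $v(z_0)=0$ and $v(z_1)=m$. Apply Lemma 4.

b) The infimum $m(a)$ of the perturbed problem is concave in $a$. It is locally bounded by (2), hence continuous. By Mazur's theorem, a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set $(^{16})$.

Let $a$ belong to this set, and let $y_s$ be any minimizing sequence for it. For every continuous $b$ and real $\tau$,

$$m(a+\tau b)\le m(a)+o(1)+\tau\int b\cdot\dot y_s\,dt\qquad(s\to\infty).$$

Using both signs of $\tau$, we get $\int b\cdot\dot y_s\,dt\to m'(a)b$. By (2) the functions $\dot y_s$ are equi-integrable, hence relatively weakly compact in $L^1$. The last relation determines their weak limit. All minimizing sequences therefore converge uniformly to one continuous function, and $\Gamma$ is its graph. ∎

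## 4. The size of the exceptional set

For a positive function $h$ we write $\mathcal H^h(P)=0$ if $P$ can be covered by countably many open balls with $\sup\rho_i$ and $\sum h(\rho_i)$ arbitrarily small, where $\rho_i$ are the radii.

We shall build an integrand from a potential, as is done in $(^{17,18})$ to obtain singular minimizers. Here the aim is to distribute a Lavrentiev gap so evenly that no small set can account for it. The construction repeats the following pattern.

**Lemma 5.** *There are $\alpha,p\in(0,1/16]$ and $W\in C_c^\infty((-1,1)^2)$ such that, with $\delta=p/4$, the function $\Theta(x,\xi)=x-\xi+W(x,\xi)$ satisfies $\Theta_x\ge1/4$ and $\Theta_\xi\le-\delta$ everywhere, and*

$$\Theta=x/2-\delta\xi\quad\text{for }|x|\le2p,\ |\xi|\le8\alpha.$$

*Proof.* Take an even function $\beta\in C_c^\infty(-1,1)$, equal to 1 on $[0,1/2]$ and nonincreasing on $[0,1]$. Let $b=\max|\beta'|\ge2$. The function $\sigma_s(x)=x\beta(x/s)$ satisfies $\sigma_s'\le1$ and $|\sigma_s|\le s$, and equals $x$ for $|x|\le s/2$. Put $p=1/(8b)$, $\alpha=1/(128b^2)$ and

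$$W=-\tfrac12\sigma_{1/b}(x)\beta(\xi)+(1-\delta)\beta(2bx)\sigma_{16\alpha}(\xi).$$

Without the second term we would have $\Theta_x\ge1/2$ and $\Theta_\xi\le-1/2$, with $\Theta=x/2-\xi$ on the support of that term. The second term changes $\Theta_x$ by at most $32\alpha b^2=1/4$ and raises $\Theta_\xi$ by at most $1-\delta$. On the stated rectangle it equals $(1-\delta)\xi$. ∎

**Theorem 3.** *Let $n\ge1$ and $0<\varepsilon<1$, and let $h(\rho)/\rho^{n+1}\to\infty$ as $\rho\to0$. There is a problem (1) with $m\ge1$ in which every Khrustalev function with $\mathcal H^h(P)=0$ has $l(\varphi)\le\varepsilon$. Its integrand is of class $C^\infty$ and, for some $\kappa,C,q>0$, satisfies*

$$L_{uu}\ge2\kappa\,\mathrm{Id},\qquad \kappa|u|^2\le L\le C(1+|u|)^q.$$

*Proof.* We use integers $N_k\ge2/\alpha$, to be chosen at the end, and put $r_0=1$, $r_k=(N_1\cdots N_k)^{-1}$. The constants $C,q$ below do not depend on the $N_k$. Within this proof $y$ and $u$ denote the first components of the state and the velocity, and $\hat y,\hat u\in\mathbb R^{n-1}$ denote the others.

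*The cells.* We work in an auxiliary plane $(y,v)$. A cell of rank $k$ is a rectangle with center $(y_*,v_*)$ and local coordinates

$$y=y_*+p^kr_kx,\qquad v=v_*+2^kr_k\xi,\qquad |x|\le2,\quad|\xi|\le4\alpha.$$

Its *entry* is $(x,\xi)=(-2,-\alpha)$ and its *exit* is $(2,\alpha)$. There is one cell of rank 0, centered at the origin. Put $T_0=y-v$ on the whole plane.

Suppose that on each cell of rank $k$ we have

$$T_k=\text{const}+(p/2)^kr_k(x-\xi). \tag{5}$$

Write $N=N_{k+1}$. For $1\le i\le N$ and $1\le j\le\lfloor\alpha N\rfloor$ put

$$\lambda_j=-3\alpha+\frac{2j}N,\qquad x_i=-1+\frac{2i-1}N,\qquad \xi_{ij}=\lambda_j+\frac{(4i-2)\alpha}N.$$

In local coordinates, the squares of side $2/N$ centered at $(x_i,\xi_{ij})$ have disjoint interiors and lie in the interior of the cell. We obtain $T_{k+1}$ by adding to $T_k$, in each square, the function

$$(p/2)^kr_{k+1}\,W\bigl(N(x-x_i),\,N(\xi-\xi_{ij})\bigr).$$

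The cells of rank $k+1$ are the rectangles $|x-x_i|\le2p/N$, $|\xi-\xi_{ij}|\le8\alpha/N$. They are pairwise disjoint. Formula (5) holds for them with $k+1$ in place of $k$, because $\Theta(px,2\xi)=(p/2)(x-\xi)$ for $|x|\le2$, $|\xi|\le4\alpha$.

The set $Z$ of points that lie in cells of every rank is compact and totally disconnected. The functions $T_k$ converge uniformly to a function $T$, and off $Z$ the sequence is locally eventually constant. In a cell of rank $k$, outside the interiors of the cells of rank $k+1$,

$$2^{-k-2}\le T_y\le C2^{-k},\qquad T_v\le-\delta^{k+1}. \tag{6}$$

These bounds also hold, with $k=0$, outside the cell of rank 0.

Each $T_k$ decreases in $v$, and by (6) the limit decreases strictly. Hence $(y,v)\mapsto(T(y,v),y)$ is a homeomorphism onto the plane $(t,y)$, and a diffeomorphism off $Z$. We identify the two planes by this map. Since $T=T_k$ on the boundary of a cell of rank $k$, that cell becomes a parallelogram of diameter at most $Cr_k$ and area $32\alpha(p^2/2)^kr_k^2$.

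*The integrand.* Define $V$ by $T(y,V(t,y))=t$. Off $Z$ put

$$A(t,y,u)=V_t+V_yu=\frac{T_yu-1}{|T_v|}.$$

Choose a smooth convex function $\Psi$ with $\max(0,s-\frac16)\le\Psi(s)\le\max(0,s)$. Put $\Lambda=\Psi(A/\alpha)$ off $Z$ and $\Lambda=0$ on $Z$.

By (6), $A$ can be positive in a cell of rank $k$ only if $2^k\le C|u|$. So for bounded $u$ the function $\Lambda$ vanishes in a neighborhood of $Z$, and $\Lambda\in C^\infty$. The same observation and (6) give $\Lambda\le C(1+|u|)^q$, where we may take $q\ge2$. Also $\Lambda$ is convex in $u$. We take

$$L=\kappa(u^2+|\hat u|^2)+\Lambda(t,y,u),\qquad \kappa=\frac{\varepsilon}{21n},$$

on the interval $[t_0,t_1]=[-3+\alpha,3-\alpha]$. The end points are $(y,\hat y)=(-3,0)$ and $(3,0)$, where $V=-\alpha$ and $V=\alpha$ respectively.

Define $V_k,A_k$ from the smooth function $T_k$ in the same way, and fix a curve in $D$. Outside the cells of rank $k$ we have $A_k=A$. Inside them $A_k<0$ along the curve, provided $k$ is large. Therefore

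$$2\alpha=\int A_k\,dt\le\alpha\int\bigl(\Lambda+\tfrac16\bigr)dt.$$

Since $t_1-t_0<6$, this proves $m\ge1$.

*The routes.* Choose an index $j$ in every cell. These choices determine a *route*, which we describe in the plane $(y,v)$. It goes straight from $(-3,-\alpha)$ to the entry of the cell of rank 0, and from the exit of that cell straight to $(3,\alpha)$. Within any cell that it visits, it proceeds as follows in local coordinates:

- it goes straight from the entry to $(-1,\lambda_j)$;
- it visits the subcells $(1,j),\dots,(N,j)$ in order, moves with constant $\xi$ outside them, and reaches $(1,\lambda_j+4\alpha)$;
- it goes straight to the exit.

The second step is possible because subcell $(i,j)$ has entry level $\lambda_j+4(i-1)\alpha/N$ and exit level $\lambda_j+4i\alpha/N$.

Call these straight pieces *links*. Since $-3\alpha<\lambda_j\le-\alpha$, on each link $y$ increases and $v$ does not increase. Hence $dt/dy\ge T_y>0$ and $A=dV/dt\le0$. By (6), a link belonging to a cell of rank $k$ is the graph of a smooth function $y(t)$ with $0<\dot y\le2^{k+2}$, along which $\Lambda=0$.

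A cell of rank $k$ can also be crossed by its *chord*, the segment in the plane $(t,y)$ from entry to exit. The chord has duration $(4-2\alpha)(p/2)^kr_k$ and slope in $(0,2^{k+1}]$. For $k\ge1$, therefore,

$$\int_{\text{chord}}\Lambda\,dt\le C^kr_k. \tag{7}$$

Suppose that finitely many cells have been *marked*. Let $\gamma_s$ be the arc that follows the route, except that on reaching a marked cell or a cell of rank $s$ it crosses that cell by the chord. The cells of rank $k$ on a route have total width $4p^k$ in $y$, so

$$\int\dot\gamma_s^2\,dt=\int\dot\gamma_s\,dy\le2+\sum_{k\ge0}4p^k2^{k+2}<21.$$

The arcs $\gamma_s$ converge uniformly to an absolutely continuous function $\gamma$ with $\int\dot\gamma^2dt\le21$. It is an arc near every time except those at which its point lies in unmarked cells of all ranks. These times form a null set, because the route spends time at most $4(p/2)^k$ in cells of rank $k$.

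Complete $\gamma$ by $\hat y=\omega(t)c$, where $c\in[0,1]^{n-1}$ and $\omega=\min(1,t-t_0,t_1-t)$. The resulting curve joins $z_0$ to $z_1$, has $\hat y=c$ while it crosses the cell of rank 0, and satisfies

$$I\le\varepsilon+S, \tag{8}$$

where $S$ is the sum of the integrals (7) over the marked cells of the route.

*The random choice.* Choose $c$ and all the indices $j$ independently and uniformly. A given cell of rank $k$ belongs to the route with probability at most $(2/\alpha)^kr_k$.

Consider a ball in $\mathbb R^{n+1}$ of radius $\rho$, where $r_k\le\rho<r_{k-1}$. Let it mark those cells $Q$ of rank $k$ for which $Q\times\{c\}$ meets it. By comparison of areas, its projection onto the plane $(t,y)$ meets at most $C^k(\rho/r_k)^2$ cells of rank $k$. Its projection onto the remaining coordinates contains $c$ with probability at most $(2\rho)^{n-1}$. By (7), its expected contribution to $S$ is at most

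$$C^k(\rho/r_k)^2\cdot(2/\alpha)^kr_k\cdot(2\rho)^{n-1}\cdot C^kr_k\le C_1^k\rho^{n+1},$$

with $C_1$ independent of the $N_k$. Now choose the $N_k$ so large that $h(\rho)\ge C_1^{k+1}\rho^{n+1}$ for $\rho<r_k$ and all $k\ge1$. The expected contribution of any ball of radius $\rho<r_1$ is then at most $h(\rho)$.

Let $\varphi$ be a Khrustalev function with $\mathcal H^h(P)=0$, and let $\eta>0$. The set $Z\times[0,1]^{n-1}$ lies in $\Pi^\circ$, so its intersection with $P$ is compact. Cover this intersection by finitely many open balls with radii $\rho_i<r_1$ and $\sum h(\rho_i)<\eta$, and let them mark cells as above. For some choice of the route and of $c$ we have $S<\eta$.

Every point of $P\cap(Z\times\{c\})$ lies over a marked cell. Hence the points near which the corresponding curve fails to be an arc all belong to $\Pi^\circ\setminus P$. Lemma 1 and (8) give $l(\varphi)\le\varepsilon+\eta$, and $\eta$ is arbitrary. ∎

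**Remark 2.** Take $h(\rho)=\rho^{n+1}\log(1/\rho)$ for small $\rho$. In the resulting problem every function with $l(\varphi)>\varepsilon$ has an exceptional set of Hausdorff dimension $n+1$. Piecewise smooth and countably $n$-rectifiable sets, as used in $(^{2,11,12})$, therefore cannot replace the closed null sets of $(^1)$ in Theorem 1.

## 5. Some further examples

In these examples $n=1$.

**Example 1. Discontinuous functions are needed.** Let

$$L=(y^3-t)^2u^6+\kappa|u|^{5/4},\qquad y(0)=0,\quad y(1)=1.$$

By Manià's theorem $(^4)$, the integral of the first term has a positive infimum $m_0$ over Lipschitz curves with these ends. Thus $m\ge m_0$. Let $\varphi$ be a Khrustalev function continuous at $z_0$. Applying (3) to $y=t^{1/3}$ on $[t',1]$ and letting $t'\to0$, we get $l(\varphi)\le2\kappa$. For $0<\kappa<m_0/2$ such functions do not recover $m$. This applies in particular to the locally Lipschitz functions of the main theorem of $(^1)$.

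**Example 2. The supremum need not be attained.** Let $k(y)$ be bounded, 1-Lipschitz, and of class $C^1$ on no interval. Let $\omega(t)\ge0$ be smooth and positive exactly on $(1,2)$. Put

$$L=\max(|u|-1,0)^2+\omega'(t)k(y)+\omega(t)|u|,\qquad y(0)=y(3)=0.$$

Since $\omega k\prec L$, we have $I\ge0$. Equality holds on the arcs $y=c\min(t,1,3-t)$ with $|c|\le1$, so $m=0$. If $l(\varphi)=0$, then (3) is an equality on every part of these arcs. Hence

$$\varphi(t,c)=\varphi(z_0)+\int_0^t\mu\,d\tau+\omega(t)k(c),\qquad1<t<2,\quad|c|<1.$$

The whole rectangle must then lie in $P$, which is impossible.

**Example 3. Condition (2) cannot be weakened to $L\ge|u|$.** Let $F\subset[0,1]$ be closed, nowhere dense and of measure $1/2$. Put

$$L=\bigl(1+e^{-|u|\operatorname{dist}(y,F)}\bigr)|u|,\qquad y(0)=0,\quad y(1)=1.$$

Every admissible curve crosses $F$, where $L=2|u|$, so $m\ge3/2$. In condition 1) let $u\to\pm\infty$ with $y\notin F$. This gives $|\varphi_y|\le1$, and by continuity the bound holds throughout $\Pi^\circ\setminus P$. Taking $u=0$ gives $\varphi_t\le\mu$. Thus every Khrustalev function for $L$ is also one for the integrand $|u|$, and Lemma 1 yields $l(\varphi)\le1$.

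## References cited

1. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. Akad. Nauk SSSR* (1967).
2. V. F. Krotov, *Avtomat. i Telemekh.*, **23**, 1571 (1962); **24**, 581 (1963).
3. M. Lavrentieff, *Ann. Mat. Pura Appl.*, **4**, 7 (1927).
4. B. Manià, *Boll. Un. Mat. Ital.*, **13**, 147 (1934).
5. J. M. Ball, V. J. Mizel, *Arch. Rational Mech. Anal.*, **90**, 325 (1985).
6. A. D. Ioffe, *Mat. Sb.*, **88(130)**, 194 (1972).
7. R. B. Vinter, *SIAM J. Control Optim.*, **31**, 518 (1993).
8. A. V. Dmitruk, *Autom. Remote Control*, **58**, 1555 (1997).
9. A. C. Heinricher, V. J. Mizel, *Arch. Rational Mech. Anal.*, **102**, 57 (1988).
10. G. Buttazzo, V. J. Mizel, *J. Funct. Anal.*, **110**, 434 (1992).
11. V. G. Boltyanskii, *Izv. Akad. Nauk SSSR, Ser. Mat.*, **28**, 481 (1964).
12. M. Garavello, Verification theorems for Hamilton–Jacobi–Bellman equations, arXiv:math/0109034.
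13. A. Fathi, A. Siconolfi, *Invent. Math.*, **155**, 363 (2004).
14. Y. Chabrillac, J.-P. Crouzeix, *Math. Programming Study*, **30**, 1 (1987).
15. R. Mañé, *Nonlinearity*, **9**, 273 (1996).
16. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, 1993, Theorem 1.20.
17. M. Csörnyei, B. Kirchheim, T. C. O'Neil, D. Preiss, S. Winter, *Arch. Rational Mech. Anal.*, **190**, 371 (2008).
18. R. Gratwick, Singular sets and the Lavrentiev phenomenon, arXiv:1503.06694.
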